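\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mav}{\mathrm{mav}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\true}{\mathrm{true}}
\newcommand{\tod}{\overset{\mathcal D}{\longrightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf\large Optimal Designs for Model Averaging with Data Dependent Weights in non-nested Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study model averaging with weights computed from information criteria, where the candidate models may be non-nested and may all be misspecified. Alhorn, Dette and Schorning treated fixed weights and left this case open. We approximate the distribution of the estimate by that of an explicit function of a normal vector, with an error of the optimal order $n^{-1/2}$. The bound is uniform over regular designs and true densities and over all penalties, and it requires no separation of the models. For normal regression, or under a Cram\'er condition, the approximation also gives the root mean squared error up to a factor tending to one and a remainder of order $1/n$. This yields a design criterion whose minimizers are asymptotically efficient for the exact Bayes risk. Estimation after model selection is covered under a non-degeneracy condition. An example shows that a design which is optimal for fixed weights can have efficiency tending to zero for smooth AIC-weights.
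\end{abstract}

\section{Introduction}

When several models are plausible for the same data, it is common to compare them by an information criterion. One may then estimate in the best model, or average the estimates from all models with weights derived from the criterion (see Buckland et al.\ (1997) and Claeskens and Hjort (2008)). In both cases the weights are random, and this has to be taken into account when the precision of the estimate is assessed or the experiment is planned.

Distribution theory is available in several separate regimes. Hjort and Claeskens (2003) consider sub-models of a correct wide model under local alternatives. For fixed parameters, Charkhi and Claeskens (2018) study estimation after selection by the AIC, also under misspecification, and Wang et al.\ (2019) obtain the limit laws for smooth AIC- and BIC-weights if one of the sub-models is correct. Mitra et al.\ (2019) prove asymptotic normality for biased models and deterministic weights, and Qu et al.\ (2025) show that in linear models smooth weights concentrate on the best approximating candidates. Likelihood ratios of equally good models were analyzed by Vuong (1989) and, along drifting sequences, by Shi (2015), while Yang and Zhu (2018) and Huggins and Miller (2023) describe posterior model probabilities in this situation. P\"otscher (2006) showed that, already for two linear models, the convergence to the fixed-parameter limit is not uniform.

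Optimal designs for model averaging were introduced by Alhorn, Schorning and Dette (2019) under local alternatives. Closest to our work is the paper of Alhorn, Dette and Schorning (2019), cited as ADS below. Their Theorem 3.1 states asymptotic normality for non-nested, misspecified models, a fixed design and fixed weights, and it is used to define a design criterion. They pose the treatment of data dependent weights as an open problem. A limit theorem for each fixed design does not solve this problem, because the design determines how well the models can be distinguished, and efficient designs may approach a design at which they cannot be distinguished at all (see Section 4).

The goal of this paper is an approximation which holds in all these regimes at once, and in the transitions between them. It extends the theorem of ADS from fixed weights to smooth AIC-, BIC- and related weights, it is uniform in the design and the true density, and it has the optimal rate. We also prove that the resulting criterion approximates the exact mean squared error, and that minimizing it gives efficient designs. To our knowledge no uniform error bound of this kind was known for model averaging in misspecified non-nested models. We need more derivatives and moments than ADS, as is usual for results with a rate.

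The paper is organized as follows. Section 2 introduces the estimates and gives two examples. The main results are stated in Section 3, and in Section 4 they are used to solve a design problem asymptotically. Section 5 concludes, and Section 6 contains the assumptions and the proofs.

\section{Fixed versus data dependent weights}

\subsection{Basic terminology}

A design $\xi$ is the empirical measure of $n\ge2$ experimental conditions $x_1,\dots,x_n\in\mathcal X$, which need not be distinct. The responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density $g(\cdot\mid x_i)$. A target $\mu_\true$ is estimated by means of $r$ candidate models with positive densities $f_s(\cdot\mid x,\theta)$, $\theta\in\Theta_s\subset\R^{p_s}$. In model $s$ the target is $\mu_s(\theta)$. Put
\[
L_s(\theta)=\sum_{i=1}^n\log f_s(Y_i\mid x_i,\theta),\qquad M_s(\theta)=\frac1n\E L_s(\theta).
\]
Let $\hat\theta_s$ be a measurable maximizer of $L_s$, and let $\hat L_s=L_s(\hat\theta_s)$ and $\hat\mu_s=\mu_s(\hat\theta_s)$. The maximizer $\theta_s^*(\xi)$ of $M_s$ gives the best Kullback--Leibler approximation of $g$ in model $s$.

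For $\tau\in[0,1]$ and penalties $a_1,\dots,a_r\in\R$, all of which may depend on $n$, we consider
\begin{equation}\label{est}
\hat\mu_\mav=\frac{\sum_{s=1}^r\exp(\tau\hat L_s-a_s)\,\hat\mu_s}{\sum_{s=1}^r\exp(\tau\hat L_s-a_s)},\qquad
\hat\mu_\sel=\hat\mu_{\hat s},\quad \hat s=\min\arg\max_s(\hat L_s-a_s).
\end{equation}
The fixed weights of ADS correspond to $\tau=0$. For $\tau=1$ we get smooth AIC-weights ($a_s=p_s$) and smooth BIC-weights ($a_s=\frac12p_s\log n$). We write $\hat\mu$ for either of the two estimates.

We speak of \emph{normal regression} if $g$ and all $f_s$ are normal densities with variances not depending on $x$. The mean functions may be nonlinear and the variances may be estimated. This is the setting of all examples in ADS.

\subsection{The design and the contact between the models matter}

The first example shows that the variance formula of ADS needs a correction, even for fixed weights.

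\begin{example}\label{ex1}
Let $r=1$, $f_1=\mathcal N(\theta,1)$ with $|\theta|\le1$, $\mu_1(\theta)=\theta$ and $g(\cdot\mid x)=\mathcal N(x,1)$. Take half of the observations at each of $x=\pm1$. Then $\sqrt n\,\hat\mu_\mav\tod\mathcal N(0,1)$, whereas formula (3.10) of ADS gives the variance $2$. That formula uses second moments of the scores, but under misspecification the scores are not centred at the individual design points, and covariances are required. This effect of fixed regressors is well known (see Abadie et al.\ (2014)).
\end{example}

The second example shows that the usual quadratic expansion of the log-likelihood is not sufficient for data dependent weights.

\begin{example}\label{ex2}
At each of two conditions take $n/2$ observations from $\mathcal N(0,\frac12)$. Two normal models with known variance have the means $(\theta,0)$ and $(\theta,\theta^j)$, where $|\theta|\le1$ and $j\ge2$. Let $\mu_1(\theta)=\theta$ and $\mu_2(\theta)=\theta+1$; one may think of the mean response at a third condition. The two sample means, multiplied by $\sqrt n$, are independent standard normal variables $N_1,N_2$. For $|N_1|\le\sqrt n$ we have
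\[
L_2(v/\sqrt n)-\hat L_1=-\tfrac12(v-N_1)^2+n^{(1-j)/2}v^jN_2-\tfrac12n^{1-j}v^{2j},
\]
and therefore $n^{(j-1)/2}(\hat L_2-\hat L_1)=N_1^jN_2+o_P(1)$. For $j=2$ and smooth AIC-weights it follows that
\[
\sqrt n\,(\hat\mu_\mav-\tfrac12)\tod N_1+\tfrac14N_1^2N_2 .
\]
Thus the weights converge to $\frac12$, but their fluctuation adds a cubic term to the limit.
\end{example}

\section{Asymptotic properties and optimal design}

The Assumptions (B1)--(B5) are listed in Section 6.1. They involve a constant $K$ and a moment order $q$, and none of them requires the models to be distinguishable. \emph{In normal regression (B4) and (B5) can be omitted from all results.} Throughout, $C$ denotes constants depending only on $K,r,p_1,\dots,p_r$.

\subsection{Model averaging with data dependent weights}

We expand the likelihoods at deterministic points $\theta_s^\circ$. The standard choice is $\theta_s^\circ=\theta_s^*(\xi)$, but deviations of order $n^{-1/2}$ are allowed. Let $T$ be the vector with the blocks
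\[
T_{sj}=n^{-1/2}\big(\nabla^jL_s(\theta_s^\circ)-\E\nabla^jL_s(\theta_s^\circ)\big),\qquad s=1,\dots,r,\quad j=0,1,2,3,
\]
and let $Z\sim\mathcal N(0,\Cov(T))$. The covariance matrix may be singular. For a vector $z$ with the same block structure define
\[
J_s=-\nabla^2M_s(\theta_s^\circ),\qquad u_s=J_s^{-1}\big(z_{s1}+\sqrt n\,\nabla M_s(\theta_s^\circ)\big),
\]
and the polynomials
\begin{align}
\tilde\mu_s(z)&=\mu_s(\theta_s^\circ)+n^{-1/2}\nabla\mu_s(\theta_s^\circ)^\top u_s,\notag\\
\tilde L_s(z)&=nM_s(\theta_s^\circ)+\sqrt n\,z_{s0}+\tfrac12u_s^\top J_su_s
+\frac1{\sqrt n}\Big\{\tfrac12u_s^\top z_{s2}u_s+\tfrac16\nabla^3M_s(\theta_s^\circ)[u_s,u_s,u_s]\Big\}.\label{Lt}
\end{align}
Let $\tilde\mu_\mav(z)$ and $\tilde\mu_\sel(z)$ be given by \eqref{est}, with $\tilde\mu_s(z),\tilde L_s(z)$ in place of $\hat\mu_s,\hat L_s$. For model selection we also need $\Delta_{st}=\tilde L_s-a_s-\tilde L_t+a_t$ and
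\[
\kappa^2=\min\Big\{1,\min_{s\ne t}\E\Delta_{st}(Z)^2\Big\},\qquad
\omega^2=\min_{s\ne t}\Var(Z_{s0}-Z_{t0}).
\]
Distributions are compared by
\[
d(X,X')=\sup\big\{|\E h(X)-\E h(X')|:\ h:\R\to[0,1]\text{ nondecreasing and 1-Lipschitz}\big\},
\]
which metrizes weak convergence.

\begin{theorem}\label{th1}
If (B1)--(B4) hold with $q=4$, then for all $\tau\in[0,1]$ and all penalties
\begin{equation}\label{main}
d\big(\sqrt n\,\hat\mu_\mav,\sqrt n\,\tilde\mu_\mav(Z)\big)\le\frac C{\sqrt n},\qquad
d\big(\sqrt n\,\hat\mu_\sel,\sqrt n\,\tilde\mu_\sel(Z)\big)\le\frac C{\kappa\sqrt n}.
\end{equation}
\end{theorem}

By the definition of $d$, the same bounds hold for $c_n(\hat\mu-b_n)$ and $c_n(\tilde\mu(Z)-b_n)$, for any centring $b_n$ and any scaling $0<c_n\le\sqrt n$. The density $g$ and the design may change with $n$.

The rate cannot be improved. For the single model $\mathcal N(\theta,1)$ with true value $0$ and $\mu_1(\theta)=\theta+\theta^2$, the function $h(y)=\min\{1,\max\{y,0\}\}$ gives a difference of exact order $n^{-1/2}$. Example \ref{ex2} with $j=2$ shows that the last term in \eqref{Lt} cannot be dropped. With $j=3$ it shows that some dependence on $\kappa$ is necessary for selection: there $\tilde L_1(Z)=\tilde L_2(Z)$, but the AIC selects each model with probability tending to $\frac12$.

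We next specialize to the setting of ADS. Let $g$ and an approximate design $\xi$ with $k$ support points and weights $\xi_i>0$ be fixed, and take $n\xi_i+o(\sqrt n)$ observations at the $i$th point. Assume that each $\theta_s^*=\theta_s^*(\xi)$ is unique and interior, and that the limit $J_s^*$ of $J_s$ at $\theta_s^\circ=\theta_s^*$ is nonsingular. Let $Z^*$ be the weak limit of $Z$, and put $U_s=(J_s^*)^{-1}Z_{s1}^*$ and $\mu_s^*=\mu_s(\theta_s^*)$.

\begin{corollary}\label{cor1}
In this setting assume (B1) and (B2) with $q=4$.
\begin{itemize}
\item[(a)] For fixed weights $w_s$ we have $\sqrt n(\hat\mu_\mav-\sum_sw_s\mu_s^*)\tod\sum_sw_s\nabla\mu_s(\theta_s^*)^\top U_s$.
\item[(b)] Let $g>0$. Let $\mathcal M$ be the set of models with minimal Kullback--Leibler divergence from $g$ under $\xi$, and let $\mathcal M^*=\arg\max_{s\in\mathcal M}Z_{s0}^*$. Define random weights with sum one by
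\[
w_s^*\propto1\{s\in\mathcal M^*\}\exp\big(\tfrac12U_s^\top J_s^*U_s-p_s\big).
\]
Then $\hat\mu_\mav\tod\sum_sw_s^*\mu_s^*$ for smooth AIC-weights. If $\mu_s^*=\mu^*$ for all $s\in\mathcal M$, then $\sqrt n(\hat\mu_\mav-\mu^*)\tod\sum_sw_s^*\nabla\mu_s(\theta_s^*)^\top U_s$.
\end{itemize}
\end{corollary}

Part (a) is Theorem 3.1 of ADS with the variance corrected. For sub-models of a correct model, part (b) gives the type of limit found by Wang et al.\ (2019).

\subsection{Optimal designs for data dependent weights}

Let $\MSE(\xi,g)=\E(\hat\mu-\mu_\true)^2$ be the exact mean squared error. We propose the criterion
\begin{equation}\label{Phi}
\Phi(\xi,g)=\E\big(\tilde\mu(Z)-\mu_\true\big)^2 .
\end{equation}
This is a normal integral of an elementary function, and its evaluation requires no fitting of models to simulated data. For well distinguishable models it can be simplified. Put $\Lambda_s(z)=nM_s(\theta_s^\circ)-a_s+\sqrt n\,z_{s0}$ and
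\[
\Psi(\xi,g)=\sum_{s=1}^r\E\Big[\big(\tilde\mu_s(Z)-\mu_\true\big)^2\,1\{\Lambda_s(Z)>\Lambda_t(Z)\text{ for all }t\ne s\}\Big].
\]
The mean squared error may be of order $1$, of order $1/n$, or in between, and it may be dominated by a rare choice of a wrong model. For this reason we need a bound on the relative error. Let $\gamma_n=(\log n)^{3/2}/\sqrt n$.

\begin{theorem}\label{th2}
\begin{itemize}
\item[(a)] Under the assumptions of Theorem \ref{th1}, $|\MSE-\Phi|$ satisfies the bounds in \eqref{main}.
\item[(b)] If (B1)--(B5) hold with $q=8$, then
\begin{equation}\label{rel}
\big|\sqrt{\MSE}-\sqrt\Phi\,\big|\le C\big(\gamma_n\sqrt\Phi+\rho_n\big).
\end{equation}
For model averaging this holds with $\rho_n=1/n$, for all $\tau\in[0,1]$ and all penalties. For model selection it holds with $\rho_n=n^{-3/4}\omega^{-1/2}$, provided that $n\omega^2\ge C\log n$.
\item[(c)] Assume in addition that all eigenvalues of the covariance matrix of $(Z_{s0}-Z_{r0})_{s<r}$ are at least $1/K$. Then \eqref{rel} also holds with $\Psi$ in place of $\Phi$, both for averaging with $\tau=1$ and for selection.
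\end{itemize}
\end{theorem}

For $r=2$ and $\theta_s^\circ=\theta_s^*(\xi)$ the criterion $\Psi$ has a closed form. Write $\tilde\mu_s(Z)-\mu_\true=b_s+V_s/\sqrt n$ with $\E V_s=0$. With $t$ denoting the other model, let $\beta_s=\Cov(V_s,Z_{s0}-Z_{t0})/\omega$ and $\delta_s=(\Lambda_s(0)-\Lambda_t(0))/(\sqrt n\,\omega)$. Conditioning on $Z_{s0}-Z_{t0}$ gives
\[
\Psi=\sum_{s=1}^2\Big\{\Big(b_s^2+\frac{\Var V_s}n\Big)F(\delta_s)+\Big(\frac{2b_s\beta_s}{\sqrt n}-\frac{\delta_s\beta_s^2}n\Big)F'(\delta_s)\Big\},
\]
where $F$ is the standard normal distribution function.

Following ADS, let $\pi$ be a prior on a finite set $\mathcal G$ of possible true densities, and let $\Phi^\pi,\Psi^\pi,\MSE^\pi$ denote the averages with respect to $\pi$. We call a design \emph{Bayesian optimal} in a class $\Xi$ of designs with $n$ observations if it minimizes $\Phi^\pi$ in $\Xi$. The \emph{efficiency} of $\xi$ is $\inf_\Xi\MSE^\pi/\MSE^\pi(\xi)$.

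\begin{corollary}\label{cor2}
Suppose that Theorem \ref{th2}(b) applies with the same $K$ to all $\xi\in\Xi$ and $g\in\mathcal G$, and let $\bar\rho_n$ be the supremum of $\rho_n$. Then every Bayesian optimal design $\xi^*$ satisfies
\[
\sqrt{\MSE^\pi(\xi^*)}\le(1+C\gamma_n)\inf_{\xi\in\Xi}\sqrt{\MSE^\pi(\xi)}+C\bar\rho_n .
\]
If Theorem \ref{th2}(c) applies throughout, the same is true for minimizers of $\Psi^\pi$.
\end{corollary}

In particular, for model averaging the efficiency of $\xi^*$ is $1-O(\gamma_n)$ whenever the minimal Bayes risk is at least of order $1/n$.

\section{Bayesian optimal designs for smooth AIC-weights}

In the simulations of ADS, designs calculated for uniform weights also performed well for smooth AIC-weights. We show that this is not true in general.

Let $\mathcal X=[\frac12,1]$ and consider normal regression with known variance $1$ and the two mean functions $\theta x$ and $\theta x^2$, where $\theta\in[0,3]$. The target is the mean response at $x=2$, so that $\mu_s(\theta)=2^s\theta$. The prior is uniform on $\{g_1,g_2\}$, where $g_s$ is model $s$ with $\theta=1$. Let $\Xi$ consist of all designs with $n$ observations, and let $\xi_0$ take all observations at $x=1$.

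\begin{proposition}\label{prop}
\begin{itemize}
\item[(a)] For uniform weights and every $n$, the design $\xi_0$ is the unique minimizer of $\Phi^\pi$, and also of the criterion of ADS.
\item[(b)] For smooth AIC-weights, $\MSE^\pi(\xi_0)\to1$ and $n\inf_\Xi\MSE^\pi\to10$.
\item[(c)] For smooth AIC-weights, moving $\lceil\sqrt n\rceil$ observations of $\xi_0$ to $x=\frac12$ gives efficiency tending to one. Every sequence of designs with efficiency tending to one converges weakly to $\xi_0$.
\end{itemize}
\end{proposition}

Thus the optimal design for uniform weights has efficiency of order $1/n$ for smooth AIC-weights. Moreover, all efficient sequences converge to this inefficient design, so they cannot be found by optimizing a fixed-design limit. By Corollary \ref{cor2}, minimizing $\Phi^\pi$ does produce such a sequence.

\section{Conclusions}

We have approximated the distribution and the mean squared error of model averaging estimates with weights based on information criteria, uniformly and without any separation of the candidate models. This gives a design criterion with an efficiency guarantee, and it answers the question of ADS for smooth weights in regular classes of designs. For model selection the results require the stated conditions on $\kappa$ or $\omega$.

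Some questions remain open. Our constants deteriorate if a candidate model is nearly unidentifiable under the design. For lattice responses we obtain only the absolute bound of Theorem \ref{th2}(a). Finally, we do not provide an equivalence theorem, and in general $\Phi^\pi$ has to be minimized numerically.

\section{Technical assumptions and proofs}

\subsection{Assumptions}

Let $K\ge1$ and $q\in\{4,8\}$, and let $|\cdot|$ be the Euclidean norm of an array. The first three conditions are required for $s=1,\dots,r$.
\begin{itemize}
\item[(B1)] The set $\Theta_s$ is compact and convex with diameter at most $K$. The function $\log f_s(y\mid x,\cdot)$ is four times continuously differentiable near $\Theta_s$. On $\Theta_s$ we have $|\nabla^j\log f_s(y\mid x,\cdot)|\le H(y,x)$ for $j=0,\dots,4$, where $n^{-1}\sum_i\E H(Y_i,x_i)^q\le K$.
\item[(B2)] The function $\mu_s$ is twice continuously differentiable with $|\nabla^j\mu_s|\le K$ for $j=0,1,2$, and $|\mu_\true|\le K$.
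\item[(B3)] The ball with centre $\theta_s^\circ$ and radius $1/K$ lies in $\Theta_s$, we have $|\nabla M_s(\theta_s^\circ)|\le K/\sqrt n$, and
\[
M_s(\theta)\le M_s(\theta_s^\circ)+\nabla M_s(\theta_s^\circ)^\top(\theta-\theta_s^\circ)-|\theta-\theta_s^\circ|^2/K\qquad(\theta\in\Theta_s).
\]
\end{itemize}
Let $\mathcal V$ be the linear span of the entries of $\nabla^j\log f_s(y\mid x,\theta_s^\circ)$, $s\le r$, $0\le j\le3$. For $\psi\in\mathcal V$ put $\psi_i=\psi(Y_i,x_i)-\E\psi(Y_i,x_i)$ and $\sigma_\psi^2=n^{-1}\sum_i\E\psi_i^2$.
\begin{itemize}
\item[(B4)] $n^{-1}\sum_i\E|\psi_i|^q\le K\sigma_\psi^q$ for all $\psi\in\mathcal V$.
\item[(B5)] $n^{-1}\sum_i|\E\exp(\mathrm i\psi_i)|\le1-\min\{1,\sigma_\psi^2\}/K$ for all $\psi\in\mathcal V$.
\end{itemize}
Condition (B3) is a quantitative form of the uniqueness and nonsingularity assumptions of White (1982) and ADS, and (B5) is a Cram\'er condition. In the setting of ADS, (B3) and (B4) hold automatically (see Section 6.3).

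\subsection{Proof of Theorem \ref{th1}}

We follow the classical route of a stochastic expansion combined with smoothing and an Edgeworth expansion (Bhattacharya and Rao (1976), Bhattacharya and Ghosh (1978)). The additional difficulty is that the weights depend on $T$ with slopes of order up to $\sqrt n$, and the level sets of $\tilde\mu$ can degenerate. We control these sets by counting the intervals in their line sections. This idea is standard in tame geometry (Yomdin and Comte (2004)); see Fox et al.\ (2021) for a use of o-minimality in anti-concentration.

In the proofs of Theorems \ref{th1} and \ref{th2} and of Corollary \ref{cor2} we may assume $n\ge C$, since for bounded $n$ the assertions follow by enlarging the constants.

\begin{lemma}\label{l1}
Assume (B1)--(B3). Then $\E|T|^q\le C$, and there are a constant $C_0$ and an event $\mathcal E$ with $\PP(\mathcal E^c)\le Cn^{-q/2}$ such that
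\begin{equation}\label{path}
|\hat\mu-\tilde\mu(T)|\le C(1+|T|)^4/n+C\,1_{\mathcal E^c\cup\{T\in D\}} .
\end{equation}
Here $D=\emptyset$ for averaging, and for selection
\[
D=\{z:|\Delta_{st}(z)|\le2C_0(1+|z|)^4/n\text{ for some }s\ne t\}.
\]
\end{lemma}

\begin{proof}
For independent centred variables $X_i$ the Marcinkiewicz--Zygmund inequality gives $\E|n^{-1/2}\sum X_i|^q\le Cn^{-1}\sum\E|X_i|^q$. Hence $\E|T|^q\le C$. We omit the index $s$ and put $S=n^{-1/2}\nabla L(\theta^\circ)$, so that $|S|\le|T|+K$. Let $\mathcal E$ be the event that, for all models,
\[
\frac1n\sum_iH(Y_i,x_i)\le K+1,\qquad \sup_\Theta|\nabla^2(L/n-M)|\le\frac1K,\qquad|S|<\frac{\sqrt n}{2K^2}.
\]
Under the first condition $\nabla^2(L/n-M)$ is $(2K+1)$-Lipschitz. The second then follows from the bound $1/(2K)$ on a net with at most $C$ points. The moment inequality and Markov's inequality therefore give $\PP(\mathcal E^c)\le Cn^{-q/2}$.

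On $\mathcal E$, Taylor's formula for $L-nM$ and (B3) yield
\[
L(\theta^\circ+v/\sqrt n)-L(\theta^\circ)\le S^\top v-|v|^2/(2K)
\]
on the whole parameter space. Thus $\hat v=\sqrt n(\hat\theta-\theta^\circ)$ satisfies $|\hat v|\le2K|S|<\sqrt n/K$, and $\hat\theta$ is an interior point. Put $\varrho=1+|T|$ and $u=J^{-1}S$, and note that $J\ge(2/K)I$ by (B3). The likelihood equation reads $0=S-J\hat v+O(\varrho^2/\sqrt n)$, and so
\[
|u|+|\hat v|\le C\varrho,\qquad|\hat v-u|\le C\varrho^2/\sqrt n .
\]
With $P(v)=\frac12v^\top T_2v+\frac16\nabla^3M(\theta^\circ)[v,v,v]$, a further Taylor expansion gives
\[
\hat L=L(\theta^\circ)+\tfrac12u^\top Ju-\tfrac12(\hat v-u)^\top J(\hat v-u)+\frac{P(\hat v)}{\sqrt n}+O\Big(\frac{|T_3||\hat v|^3+|\hat v|^4}n\Big).
\]
Since $|P(\hat v)-P(u)|\le C\varrho^2|\hat v-u|$, and by (B2), we obtain on $\mathcal E$
\begin{equation}\label{exp}
|\hat L_s-\tilde L_s(T)|+|\hat\mu_s-\tilde\mu_s(T)|\le C_0\varrho^4/n\qquad(s=1,\dots,r).
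\end{equation}

The weights in \eqref{est} are Lipschitz functions of $(\hat L_s)_s$, uniformly in $\tau\le1$ and the penalties, and $|\hat\mu_s|\le K$. This proves \eqref{path} on $\mathcal E$ for averaging. For selection, \eqref{exp} shows that the same index is chosen in $\hat\mu_\sel$ and $\tilde\mu_\sel(T)$ unless $T\in D$. In all remaining cases we use $|\hat\mu|\le K$ and $|\tilde\mu(T)|\le C(1+|T|/\sqrt n)\le C(2+\varrho^4/n)$.
\end{proof}

\begin{lemma}\label{l2}
Let $A$ be $D$, or $\{\tilde\mu>y\}$, or $\{(\tilde\mu-\mu_\true)^2>y\}$ with $y\in\R$.
\begin{itemize}
\item[(a)] Under (B4) with $q=4$ we have $|\PP(T\in A)-\PP(Z\in A)|\le Cn^{-1/2}$.
\item[(b)] Under (B4) with $q=8$ and (B5) we have $|\PP(T\in A)-\PP(Z\in A)|\le C\gamma_n\PP(Z\in A)+Cn^{-2}$.
\end{itemize}
In normal regression both bounds hold without (B4) and (B5).
\end{lemma}

\begin{proof}
Let $m$ be the rank of $\Cov(T)$; the case $m=0$ is trivial. Write $T=BW$, where $W=n^{-1/2}\sum_iX_i\in\R^m$ has covariance matrix $I$ and independent centred summands. Then $Z$ has the law of $BN$, where $N$ is standard normal with density $\varphi$. Conditions (B4) and (B5) become
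\begin{equation}\label{std}
\frac1n\sum_i\E|t^\top X_i|^q\le K|t|^q,\qquad
\frac1n\sum_i|\E e^{\mathrm it^\top X_i}|\le1-\frac{\min\{1,|t|^2\}}K\qquad(t\in\R^m).
\end{equation}
Put $A_0=\{w:Bw\in A\}$.

\emph{Step 1: the boundary of $A_0$.} The real field with the exponential function is o-minimal (Wilkie (1996)). We use the following consequence (van den Dries (1998), Chapter 3). If a family of subsets of $\R$ is defined by one first order formula in $+,\cdot,<,\exp$ with real parameters, then each member is a union of at most $\nu$ points and intervals, where $\nu$ does not depend on the parameters.

For $\epsilon>0$ let $A_j=A_{j-1}+[-\epsilon,\epsilon]e_j$, $j=1,\dots,m$, where $e_j$ is the $j$th unit vector. The sections of $A_{j-1}$ with lines parallel to $e_j$ form such a family. Its parameters are the line, $\epsilon$, $B$, $y$, $\tau$, $\mu_\true$, $C_0/n$, the penalties and the coefficients of $\tilde\mu_s$ and $\tilde L_s$. Each of these lines therefore meets $A_j\setminus A_{j-1}$ in a set of length at most $2\nu\epsilon$, and $\PP(N\in A_j\setminus A_{j-1})\le\nu\epsilon$ by Fubini's theorem. The same argument applies to $A_0^c$. Hence
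\begin{equation}\label{tube}
\PP(N\in\partial_\epsilon)\le C\epsilon,\qquad\text{where }\ \partial_\epsilon=\big(A_0+[-\epsilon,\epsilon]^m\big)\cap\big(A_0^c+[-\epsilon,\epsilon]^m\big).
\end{equation}

\emph{Step 2: smoothing.} Let $V$ be a fixed symmetric random vector, independent of $W$, with $\E|V|^2<\infty$ and a characteristic function $\chi_V$ vanishing outside the unit ball. (Take as density the normalized squared Fourier transform of a smooth even bump function with small support.) Let $W'=W+\delta V$, where $\delta=\sqrt{2K/n}$ in case (a) and $\delta=n^{-2}$ in case (b).

Let $\chi$ be the characteristic function of $W$. In case (a), symmetrization and $\cos y\le1-y^2/2+y^4/24$ give $|\chi(t)|^2\le\exp(-|t|^2+K|t|^4/n)$. In case (b), \eqref{std} gives $|\chi(t)|\le\exp(-\min\{n,|t|^2\}/K)$. In both cases the integral of $|\chi|$ over $\log n\le|t|\le1/\delta$ is $O(n^{-3})$.

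For $|t|\le\log n$ all $n$ factors of $\chi$ are within $C(\log n)^2/\sqrt n$ of $1$. Taylor expansion of their logarithms yields
\[
\log\chi(t)=-\tfrac12|t|^2+\sum_{j=3}^{q-1}n^{1-j/2}k_j(\mathrm it)+O(|t|^qn^{1-q/2}),
\]
where the averaged cumulants $k_j$ are homogeneous real polynomials of degree $j$ with coefficients bounded by $C$. Also $\chi_V(\delta t)=1+O(\delta^2|t|^2)$ and $\delta^2\le Cn^{1-q/2}$. Consequently, for $|t|\le\log n$,
\[
\chi(t)\chi_V(\delta t)=e^{-|t|^2/2}\Big\{1+\sum_{j=1}^{q-3}n^{-j/2}P_j(\mathrm it)+O\big((1+|t|)^Cn^{1-q/2}\big)\Big\},
\]
with real polynomials $P_j$ of degree at most $3j$, bounded coefficients and $P_j(0)=0$. By Fourier inversion $W'$ has a density $p$ with
\[
\sup|p-\tilde p|\le Cn^{1-q/2},\qquad\tilde p=\varphi\Big(1+\sum_{j=1}^{q-3}n^{-j/2}Q_j\Big),\qquad\int\tilde p=1,
\]
where the polynomials $Q_j$ again have degree at most $3j$ and bounded coefficients. It follows that
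\[
\int|p-\tilde p|=2\int(\tilde p-p)_+\le C(\log n)^mn^{1-q/2}+2\int_{|w|>\log n}|\tilde p|\le C\delta .
\]
We have $\int|\tilde p-\varphi|\le C/\sqrt n$. Moreover, $|\tilde p-\varphi|\le C\gamma_n\varphi$ for $|w|\le3\sqrt{\log n}$, and the integral of $|\tilde p-\varphi|$ outside this ball is $O(n^{-2})$. Thus, for every Borel set $\Gamma$,
\begin{equation}\label{sm}
|\PP(W'\in\Gamma)-\PP(N\in\Gamma)|\le
\begin{cases}C\delta&\text{in case (a)},\\ C\gamma_n\PP(N\in\Gamma)+C\delta&\text{in case (b)}.\end{cases}
\end{equation}

\emph{Step 3: removing the smoothing.} Choose $c$ with $\PP(|V|\le c)\ge\frac12$. By independence, \eqref{tube} and \eqref{sm},
\[
\PP(W\in\partial_\epsilon)\le2\PP(W'\in\partial_{\epsilon+c\delta})\le C(\epsilon+\delta)\qquad\text{for all }\epsilon>0 .
\]
If exactly one of $W$ and $W'$ lies in $A_0$, then $W\in\partial_{\delta|V|}$. Conditioning on $V$ shows that this has probability at most $C\delta(1+\E|V|)$. Together with \eqref{sm} this proves (a) and (b).

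\emph{Step 4: normal regression.} Let $\varepsilon\sim\mathcal N(0,I_n)$ be the vector of standardized errors. Every $\psi\in\mathcal V$ is a polynomial of degree at most two in $y$ whose coefficient of $y^2$ does not depend on $x$. Hence $T=BW$ with
\[
W=\big(Q^\top\varepsilon,\ (|\varepsilon|^2-n)/\sqrt{2n}\big),
\]
where $Q$ is an $n\times l$ matrix with orthonormal columns and $l=\dim T$. By rotation invariance the law of $W$ does not depend on $Q$. Split $\{1,\dots,n\}$ into $l$ blocks of sizes $n_j\ge n/(2l)$, and take the normalized block indicators as columns. Then $W=n^{-1/2}\sum_iX_i$ has covariance matrix $I$, where
\[
X_i=\big(\sqrt{n/n_j}\,\varepsilon_ie_j,\ (\varepsilon_i^2-1)/\sqrt2\big)\qquad\text{for $i$ in block $j$}.
\]
We claim that \eqref{std} holds with a constant depending only on $l$. This is clear for the moments. For the second inequality note that
\[
|\E e^{\mathrm ia\varepsilon_1+\mathrm ib\varepsilon_1^2}|=(1+4b^2)^{-1/4}e^{-a^2/(2+8b^2)}\le1-\min\{1,a^2+b^2\}/C,
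\]
and that the coefficients of $t^\top X_i$ satisfy $a^2+b^2\ge|t|^2/(2l)$ in at least one block. Steps 1--3 used only $T=BW$, $\Cov(W)=I$ and \eqref{std}, so they apply.
\end{proof}

\begin{lemma}\label{l3}
Assume (B1)--(B3). Then $\PP(Z\in D)\le C/(\kappa\sqrt n)$. If $n\omega^2\ge C\log n$, then $\PP(Z\in D)\le Cn^{-3/2}/\omega$.
\end{lemma}

\begin{proof}
Write $Z=BN$ with $B=\Cov(T)^{1/2}$ and $N$ standard normal in $\R^l$, and note that $|B|\le C$. Fix $s\ne t$. Let $\Delta(w)=\Delta_{st}(Bw)$, and let $D'$ be the set where $|\Delta(w)|\le2C_0(1+|Bw|)^4/n$. It suffices to bound $\PP(N\in D')$. We cover $\R^l$ by the unit balls $U_v$ with centres $v\in l^{-1/2}\mathbb Z^l$ and put $\langle v\rangle=1+|v|$. On $D'\cap U_v$ we have $|\Delta|\le C\langle v\rangle^4/n$.

Decompose $\Delta=\Delta_2+\Delta_3$, where $\Delta_3$ comes from the last term in \eqref{Lt}. Then $\Delta_2$ has degree at most two, and $\Delta_3$ has degree at most three and coefficients $O(n^{-1/2})$. For the first assertion we may assume that $\kappa\sqrt n$ is large, so that $\E\Delta_2(N)^2\ge\kappa^2/4$. Let $b_v=\sup_{U_v}|\Delta_2|$. Since $|\Delta_2(w)|\le Cb_v(1+|w-v|)^2$ for all $w$, we get $b_v\ge\kappa/(C\langle v\rangle^2)$.

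There are a unit vector $e$ and $j\in\{0,1,2\}$ such that $|\partial_e^j\Delta_2|\ge b_v/20$ on $U_v$. Indeed, if the Hessian of $\Delta_2$ has operator norm at least $b_v/20$, take $j=2$. Otherwise, if $|\nabla\Delta_2(v)|\ge b_v/10$, take $j=1$. In the remaining case $|\nabla\Delta_2|\le3b_v/20$ on $U_v$, so that $|\Delta_2|\ge7b_v/10$ there.

On $U_v$ we have $|\partial_e^j\Delta_3|\le C\langle v\rangle^3/\sqrt n$. If $\langle v\rangle^5\le\kappa\sqrt n/C$, it follows that $|\partial_e^j\Delta|\ge b_v/40$ on $U_v$. We now use the elementary sublevel bound (see Carbery et al.\ (1999)): if $|f^{(j)}|\ge b$ on an interval and $j\in\{1,2\}$, then $\{|f|\le\epsilon\}$ has length at most $C(\epsilon/b)^{1/j}$. On intervals of length at most $2$ this gives the bound $C(\epsilon/b)^{1/2}$, which is trivially valid for $j=0$ as well. Integrating over the lines parallel to $e$, we find
\[
\mathrm{vol}(D'\cap U_v)\le C\big(\langle v\rangle^6/(n\kappa)\big)^{1/2}\le C\langle v\rangle^5/(\kappa\sqrt n).
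\]
For all other $v$ the last bound is trivial. Multiplying by $\sup_{U_v}\varphi$ and summing over $v$ proves the first assertion.

For the second, let $e$ be the direction of the gradient of $w\mapsto(Bw)_{s0}-(Bw)_{t0}$. This gradient has length at least $\omega$. For $|w|\le3\sqrt{\log n}+2$ we have
\[
\partial_e\Delta(w)\ge\sqrt n\,\omega-C\sqrt{\log n}\ge\sqrt n\,\omega/2 .
\]
Hence $\mathrm{vol}(D'\cap U_v)\le C\langle v\rangle^4n^{-3/2}/\omega$ whenever $U_v$ meets $\{|w|\le3\sqrt{\log n}\}$. We sum as before and use $\PP(|N|>3\sqrt{\log n})\le Cn^{-2}$ and $\omega\le C$.
\end{proof}

To prove Theorem \ref{th1}, let $h$ be as in the definition of $d$. By Lemma \ref{l1},
\[
|\E h(\sqrt n\,\hat\mu)-\E h(\sqrt n\,\tilde\mu(T))|\le C\,\E(1+|T|)^4/\sqrt n+\PP(\mathcal E^c)+\PP(T\in D).
\]
The last term vanishes for averaging. For selection it is at most $C/(\kappa\sqrt n)$ by Lemmas \ref{l2}(a) and \ref{l3}. Since $\E h(X)=h(-\infty)+\int\PP(X>y)\,dh(y)$, Lemma \ref{l2}(a) allows us to replace $T$ by $Z$ at the cost $C/\sqrt n$. \hfill$\square$

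\subsection{Proof of Corollary \ref{cor1}}

Let $M_s^*$ be the limit of $M_s$. Uniqueness, nonsingularity and compactness give $M_s^*(\theta)\le M_s^*(\theta_s^*)-c|\theta-\theta_s^*|^2$ for some $c>0$. The function $M_s-M_s^*$ and its first two derivatives are uniformly $o(n^{-1/2})$, so (B3) holds for large $n$. The space $\mathcal V$ is finite dimensional and does not depend on $n$. On it the centred $L^2$- and $L^4$-seminorms under $\xi$ have the same null space, so they are equivalent. As the proportions of observations tend to $\xi_i>0$, (B4) follows.

By Theorem \ref{th1} it suffices to consider $\tilde\mu_\mav(Z)$. We realize $Z=\Cov(T)^{1/2}N$, so that $Z\to Z^*$ and $u_s\to U_s$ almost surely. This gives (a).

For (b) let $s,t\in\mathcal M$. Then $n(M_s(\theta_s^*)-M_t(\theta_t^*))=o(\sqrt n)$. If the two best approximating densities agree at all support points, the first two terms of \eqref{Lt} agree almost surely. Otherwise their log-ratio is non-constant at some support point, because both densities integrate to one, and then $Z_{s0}^*\ne Z_{t0}^*$ almost surely. Hence the models outside $\mathcal M^*$ fall behind by an amount of order at least $\sqrt n$, and their weights are almost surely $o(n^{-1/2})$. The other weights converge to $w_s^*$, and both assertions follow. \hfill$\square$

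\subsection{Proof of Theorem \ref{th2} and Corollary \ref{cor2}}

Choose a constant $c$ such that $|\hat\mu-\mu_\true|\le c$, and $|\tilde\mu(z)-\mu_\true|\le c$ for $|z|\le\sqrt n$. Let $h(y)=\min\{|y-\mu_\true|,c\}$. Then $\MSE=\E h(\hat\mu)^2$, and $0\le\Phi-\E h(\tilde\mu(Z))^2\le Cn^{-2}$ because $|\tilde\mu(z)|\le C(1+|z|/\sqrt n)$. Furthermore,
\begin{equation}\label{layer}
\E h(\tilde\mu(T))^2=\int_0^{c^2}\PP\big((\tilde\mu(T)-\mu_\true)^2>y\big)\,dy,
\end{equation}
and the same formula holds for $Z$.

(a) The function $h^2$ is Lipschitz, so Lemma \ref{l1} gives $|\MSE-\E h(\tilde\mu(T))^2|\le C/n+C\PP(T\in D)$. Now apply \eqref{layer} and Lemmas \ref{l2}(a) and \ref{l3}.

(b) Lemmas \ref{l2}(b) and \ref{l3} give $\PP(T\in D)\le C\rho_n^2$. By Minkowski's inequality and Lemma \ref{l1} with $q=8$,
\[
\big|\sqrt{\MSE}-(\E h(\tilde\mu(T))^2)^{1/2}\big|\le C\rho_n .
\]
By \eqref{layer} and Lemma \ref{l2}(b), $|\E h(\tilde\mu(T))^2-\Phi|\le C\gamma_n\Phi+Cn^{-2}$. The assertion follows since, for nonnegative numbers,
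\begin{equation}\label{root}
|a-b|\le\alpha b+\beta\quad\Longrightarrow\quad|\sqrt a-\sqrt b|\le\alpha\sqrt b+\sqrt\beta .
\end{equation}

(c) By (b) and \eqref{root} it is enough to show $|\Phi-\Psi|\le C\gamma_n\Psi+Cn^{-2}$. We use the coordinates $z=Bw$ of Lemma \ref{l3} and put $R=3\sqrt{\log n}$. The region $|w|>R$ contributes $O(n^{-2})$ to both criteria. For $|w|\le R$ we have $|\tilde L_s-a_s-\Lambda_s|\le C\log n$.

Call model $s$ competitive at $w$ if $\Lambda_s\ge\max_t\Lambda_t-C_1\log n$. If $C_1$ is large, every non-competitive model has weight at most $n^{-2}$ in $\tilde\mu$ for $|w|\le R$. Let $\Gamma_s$ be the set where $\Lambda_s$ is the strict maximum. Let $\Gamma_s'$ be the part of $\{|w|\le R\}$ where $s$ and some other model are competitive, and put $G_s=(\tilde\mu_s-\mu_\true)^2$. By convexity of the square,
\begin{equation}\label{comp}
\Big|(\tilde\mu-\mu_\true)^2-\sum_sG_s1_{\Gamma_s}\Big|\le\sum_sG_s1_{\Gamma_s'}+Cn^{-2}\qquad(|w|\le R).
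\end{equation}

The eigenvalue condition has two consequences. First, $\Gamma_s'$ lies in $r-1$ slabs of width $C\log n/\sqrt n$. Second, there is a vector $v_s$ with $|v_s|\le C$ and $\partial_{v_s}(\Lambda_s-\Lambda_t)=\sqrt n$ for all $t\ne s$.

Partition $\R^l$ into cubes of side $1/R$, and let $U$ be a cube which meets $\Gamma_s'$. Then $\mathrm{vol}(U\cap\Gamma_s')\le C\gamma_n\mathrm{vol}(U)$. On $U$ we have $\Lambda_s-\Lambda_t\ge-C\sqrt n/R$ for all $t$, so $U'=U+C_2v_s/R$ lies in $\Gamma_s$ if $C_2$ is large. The density $\varphi$ varies by a bounded factor on $U\cup U'$. As $G_s$ is a nonnegative quadratic polynomial, rescaling and equivalence of norms give $\mathrm{vol}(U)\sup_UG_s\le C\int_{U'}G_s$. Therefore
\[
\int_{U\cap\Gamma_s'}G_s\varphi\le C\gamma_n\int_{U'}G_s\varphi .
\]
For fixed $s$ the cubes $U'$ are disjoint. Summing over $U$ and $s$ and using \eqref{comp} proves (c).

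Finally, Minkowski's inequality in $L^2(\pi)$ shows that \eqref{rel} holds for $\MSE^\pi$ and $\Phi^\pi$, with $\bar\rho_n$ in place of $\rho_n$. Apply it to $\xi^*$ and to an arbitrary $\xi\in\Xi$, and use $\Phi^\pi(\xi^*)\le\Phi^\pi(\xi)$ and $C\gamma_n\le\frac12$. This gives Corollary \ref{cor2}; the argument for $\Psi^\pi$ is the same. \hfill$\square$

\subsection{Proof of Proposition \ref{prop}}

Let $c_j=\int x^jd\xi$, so that $\frac1{16}\le c_4\le c_3\le c_2\le1$. The best approximating parameter of the wrong model is $c_3/c_4\in[1,2]$ under $g_1$ and $c_3/c_2\in[\frac12,1]$ under $g_2$. Thus (B1)--(B3) hold with $q=8$ and one $K$ for all designs, and by Theorem \ref{th2}(b) we may work with $\Phi^\pi$. The log-likelihoods are quadratic, so $\tilde\mu_\mav(Z)$ has the law of the estimate \eqref{est} computed with $\Theta_s=\R$.

(a) For uniform weights a direct calculation gives
\[
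\Phi^\pi(\xi)=\frac12\Big(\frac{2c_3}{c_4}-1\Big)^2+\frac12\Big(2-\frac{c_3}{c_2}\Big)^2+\frac1n\Big(\frac1{c_2}+\frac{4c_3}{c_2c_4}+\frac4{c_4}\Big)\ge1+\frac9n,
\]
with equality only at $\xi_0$. The criterion of ADS uses second moments instead of variances. It exceeds $\Phi^\pi$ by a nonnegative term, which vanishes at $\xi_0$.

(b), (c) At $\xi_0$ the two likelihoods coincide. The smooth AIC-weights then equal $\frac12$, and $\Phi^\pi(\xi_0)=1+9/n$.

For a general design let $g_s$ be true, let $t$ be the other model and let $\tilde w_t$ be its weight. Then
\begin{equation}\label{dec}
\tilde\mu_\mav-\mu_\true=(\tilde\mu_s-\mu_\true)+\tilde w_t(\tilde\mu_t-\tilde\mu_s).
\end{equation}
The first term has the law $\mathcal N(0,4^s/(nc_{2s}))$. The difference $\tilde\mu_t-\tilde\mu_s$ is normal, with variance $O(1/n)$ and a mean of modulus between $2$ and $6$.

Let $v_1,v_2\in\R^n$ be the unit vectors in the directions $(x_i)_i$ and $(x_i^2)_i$, and let $\alpha\in[0,\pi/2]$ be their angle. As $v_s-v_t$ and $v_s+v_t$ are orthogonal,
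\[
\tilde L_s-\tilde L_t=\tfrac12\big((v_s^\top Y)^2-(v_t^\top Y)^2\big)=(\zeta+N_1)(\zeta'+N_2)\sin\alpha,
\]
where $N_1,N_2$ are independent standard normal, $\zeta=\sqrt{nc_{2s}}\sin(\alpha/2)$ and $\zeta'=\sqrt{nc_{2s}}\cos(\alpha/2)$. Note that $\zeta'\ge\zeta$ and $\zeta\zeta'\sin\alpha\ge\zeta^2$.

For the design in (c), $\sin^2\alpha=1-c_3^2/(c_2c_4)$ is of exact order $n^{-1/2}$, so $\zeta^2$ is of exact order $\sqrt n$. If $|N_1|,|N_2|\le\zeta/2$, then $\tilde w_t\le e^{-\zeta^2/4}$, and the complementary event has probability at most $4e^{-\zeta^2/8}$. By \eqref{dec}, $n\Phi^\pi\to(4+16)/2=10$.

Conversely, consider any sequence or subsequence of designs along which $n\Phi^\pi$ is bounded. Then \eqref{dec} implies $\PP(\tilde w_t\ge\frac12)=O(1/n)$. This probability is at least $\frac12\PP(N_1\le-\zeta)$, so $\zeta^2\ge\log n$ for large $n$. Consequently $\tilde L_s-\tilde L_t\ge(1-o_P(1))\log n$, and $\sqrt n\,\tilde w_t\to0$ in probability. Fatou's lemma and \eqref{dec} give
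\[
n\Phi^\pi\ge2/c_2+8/c_4-o(1)\ge10-o(1).
\]
The value $10$ can be approached only if $c_2\to1$, that is, only if the designs converge weakly to $\xi_0$. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A., Imbens, G.\,W. and Zheng, F. (2014). Inference for misspecified models with fixed regressors. \emph{J. Amer. Statist. Assoc.} 109.

Alhorn, K., Dette, H. and Schorning, K. (2019). Optimal designs for model averaging in non-nested models. arXiv:1904.01228.

Alhorn, K., Schorning, K. and Dette, H. (2019). Optimal designs for frequentist model averaging. \emph{Biometrika} 106.

Bhattacharya, R.\,N. and Ghosh, J.\,K. (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6.

Bhattacharya, R.\,N. and Rao, R.\,R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

Buckland, S.\,T., Burnham, K.\,P. and Augustin, N.\,H. (1997). Model selection: an integral part of inference. \emph{Biometrics} 53.

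Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12.

Charkhi, A. and Claeskens, G. (2018). Asymptotic post-selection inference for the Akaike information criterion. \emph{Biometrika} 105.

Claeskens, G. and Hjort, N.\,L. (2008). \emph{Model Selection and Model Averaging}. Cambridge University Press.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

Fox, J., Kwan, M. and Spink, H. (2021). Geometric and o-minimal Littlewood--Offord problems. arXiv:2106.04894.

Hjort, N.\,L. and Claeskens, G. (2003). Frequentist model average estimators. \emph{J. Amer. Statist. Assoc.} 98.

Huggins, J.\,H. and Miller, J.\,W. (2023). Reproducible model selection using bagged posteriors. \emph{Bayesian Anal.} 18.

Mitra, P., Lian, H., Mitra, R., Liang, H. and Xie, M. (2019). A general framework for frequentist model averaging. \emph{Sci. China Math.} 62; arXiv:1802.03511.

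P\"otscher, B.\,M. (2006). The distribution of model averaging estimators and an impossibility result regarding its estimation. \emph{IMS Lecture Notes Monogr. Ser.} 52.

Qu, Z., Wang, W. and Zhang, X. (2025). Prediction intervals for model averaging. arXiv:2510.16224.

Shi, X. (2015). A nondegenerate Vuong test. \emph{Quant. Econ.} 6.

Vuong, Q.\,H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. \emph{Econometrica} 57.

Wang, M., Zhang, X., Wan, A.\,T.\,K. and Zou, G. (2019). On the asymptotic distribution of model averaging based on information criterion. arXiv:1910.12208.

White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50.

Wilkie, A.\,J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9.

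Yang, Z. and Zhu, T. (2018). Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. \emph{Proc. Natl. Acad. Sci. USA} 115.

Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Springer.

\endgroup
\end{document}
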